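# Differentially Private Link Prediction With Visible Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction (LP) algorithms recommend $K$ contacts to each user of a social network. The protected-pair privacy of De and Chakrabarti limits what a user learns from her own list. However, an accepted recommendation becomes a link that others can see. We ask how accurate LP can be when one privacy budget $\epsilon$ must cover the publication of every list.

For two latent communities, we find the asymptotically optimal precision exactly, for every $K$ and $\epsilon$. It is approached by splitting the users into groups of $K+1$ and recommending the members of each group to one another. This can be done with pure privacy, or in polynomial time with negligible $\delta$. Publishing all lists costs no more than publishing one.

In a spherical latent space model where a fraction $\rho$ of the pairs is compatible, the best relative gain over random recommendation is $\Theta(\epsilon/\sqrt{1+K\rho}+\epsilon^2)$ for $\epsilon\le1$. As $\rho\to0$, the best precision is asymptotic to $\rho e^{\epsilon}$ if $K\rho\to0$, and to $\rho\cosh^2(\epsilon/2)$ if $K\rho\to\infty$.

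## 1 Introduction

Link prediction (LP) suggests new friends, colleagues or collaborators on the basis of an existing network. Since the suggestions are computed from other people's connections, they can reveal those connections. De and Chakrabarti [4] let users mark node pairs as protected. Their algorithm, DPLP, makes the list shown to a user $u$ insensitive to the pairs protected by any other user. The pairs at $u$ are exempt, because $u$ knows them already.

This guarantee treats each list as a secret between the platform and its recipient. Yet the purpose of a recommendation is to create a link, and that link may be public. An observer of the growing network therefore sees parts of many lists, each of which depends on its recipient's own protected connections. How much accuracy can be kept if the recommendations must be safe to act on in public?

### 1.1 Present work

**Modeling visible recommendations.** We require all lists together to be differentially private, with no exemption for recipients. The privacy loss of DPLP under this requirement can grow linearly in a user's degree.

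**Recommending groups.** We design GroupLP, which partitions the users into mutually recommended groups. It realizes any within-group distribution of latent positions that satisfies a likelihood-ratio condition, with arbitrarily small overhead in $\epsilon$. For two communities we also give a pure version. It avoids the factors of two lost by the exponential mechanism and by the generic extension lemma.

**Determining the optimal trade-off.** We prove an exact formula for two communities, and matching bounds in every latent dimension. For two communities and small $\epsilon$, the optimal advantage over guessing has order $\epsilon/\sqrt K+\epsilon^2$. Matching users by privately released labels, using randomized response, gives only order $\epsilon^2$. The decay with $K$ is caused by protecting the recipient. If that requirement is dropped, there is no decay, even when all other users pool their lists.

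### 1.2 Related work

Machanavajjhala et al. [11] bound the accuracy of private social recommendations to one target user. De and Chakrabarti [4] spend $K\epsilon_p$ on one secret list and analyze it in the latent space model of Sarkar et al. [16]. They propose collusion between queries as future work. Calandrino et al. [3] attack the public outputs of collaborative filters. Joint differential privacy [8] permits collusion but assumes that a user's own output stays secret. Dinitz et al. [5] show that an edge-private sparse graph cannot retain much of a hidden perfect matching, and they let users decode their matches secretly. In contrast, our output is public and is judged by latent compatibility.

Node-private community detection [9, 12, 13] studies consistent or exact recovery, which requires a growing budget. We fix $\epsilon$ and seek the exact constant. The extension lemma of Borgs et al. [2], used in [9], doubles $\epsilon$ and so cannot give that constant.

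We borrow several tools. McGregor et al. [14] observed that independent bits, conditioned on a private output, form a strong Santha–Vazirani source. Our upper bounds begin with a version of this observation. Our embedding step combines the spectral estimator of [1] with a private eigengap test, as in [6, 7].

## 2 Preliminaries

We first fix notation for LP algorithms, and then describe the model in which we measure accuracy.

### 2.1 Social network and LP algorithm

The network is an undirected graph $G=(V,E)$ with $n$ nodes and adjacency matrix $A$. Each node $w$ protects the pairs $(w,v)$ with $v\in\mathrm{prot}(w)$. This marking is fixed and known.

An LP algorithm outputs $\pi=(\pi_u)_{u\in V}$, where $\pi_u$ lists $K$ distinct nodes other than $u$. Lists may contain current neighbors, since a visible list that always avoided them would certify protected non-edges. We put $m=K+1$, assume that $m$ divides $n$, and write
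$$\lambda=e^\epsilon,\qquad h=\epsilon/2,\qquad \theta=\tanh h .$$

### 2.2 Latent space model

We use a boundaryless variant of the model in [4, 16]. Positions $x_u$ are drawn independently from the uniform law $\mu$ on the sphere $S^D\subset\mathbb R^{D+1}$. Fix $r\in(0,\pi/2]$, and let $d$ be angular distance. Two points are *compatible* if $\phi(x,y):=\mathbf 1[d(x,y)<r]$ equals one. Let $\rho=\int\phi(x,y)\,d\mu(y)$.

Given the positions, pairs are linked independently, with probability $p_{\rm in}$ if compatible and $p_{\rm out}<p_{\rm in}$ otherwise. The case $D=0$, where $S^0=\{\pm1\}$ and $\rho=1/2$, is the two-community block model. The *precision* of an algorithm is
$$\frac1{nK}\,\mathbb E\sum_{u}\sum_{v\in\pi_u}\phi(x_u,x_v).$$
Random lists have precision $\rho$. All parameters are known and stay fixed as $n\to\infty$, so the graphs are dense. Limits in $K$ or $r$ are taken afterwards.

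## 3 Privacy model for visible recommendations

**Definition 1 (Adjacent graphs).** Two graphs are *$w$-adjacent* if they differ only on pairs $(w,v)$ with $v\in\mathrm{prot}(w)$. An output $O$ *protects $w$* if
$$\Pr(O\in S\mid G)\le e^\epsilon\Pr(O\in S\mid G')+\delta$$
for all $w$-adjacent $G,G'$ and all events $S$.

**Definition 2 (Visible privacy).** An LP algorithm is *$(\epsilon,\delta)$-visibly private* if $\pi$ protects every node. We also consider two relaxations.

1. It is *single-list private* if each $\pi_u$, taken alone, protects every node, including $u$.
2. It is *jointly private* [8] if $(\pi_u)_{u\ne w}$ protects $w$, for every $w$.

For $\delta=0$, each notion implies the protected-pair privacy of [4]. Visible privacy also covers any process that turns lists into public links without otherwise consulting protected pairs. When all pairs are protected by both endpoints, it is node differential privacy. The guarantee of [4] does not imply it with a comparable budget.

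**Proposition 3.** Run DPLP for each user independently, with common-neighbor scores, the identity transformation, $K=1$ and parameter $\epsilon_p$. For some marking on $j+3$ nodes, it is not $(\epsilon,0)$-visibly private for any $\epsilon<j\epsilon_p/4$.

*Proof.* Take a clique on $w,u_1,\dots,u_j$ and two further nodes $v_0,v_1$. Only $w$ protects anything, and $\mathrm{prot}(w)=\{v_0,v_1\}$. Let $G_b$ have the additional edge $(w,v_b)$.

DPLP samples a non-neighbor with weight $\exp(\epsilon_p\cdot\text{score}/2\Delta)$, and here the sensitivity $\Delta$ is at most $2$. On $G_b$, each $u_i$ therefore receives $v_b$ with odds at least $e^{\epsilon_p/4}$. The event that all of them receive $v_0$ has likelihood ratio at least $e^{j\epsilon_p/4}$. ∎

Every pair $(u_i,v_b)$ in this example is public. The leak occurs as soon as the $u_i$ accept their recommendations.

## 4 Design of privacy protocols for visible LP

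In this section, we state the optimization problem and then present GroupLP.

### 4.1 Problem statement

We optimize under the most demanding marking, in which every node protects all its pairs. An algorithm that is private for this marking is private for every marking. Define two values.

- $P_{\rm all}(K,\epsilon)$ is the supremum of the lower limit of the precision, over polynomial-time visibly private algorithms with $\delta=\exp(-n^{1/5})$.
- $P_{\rm one}(K,\epsilon)$ is the supremum of the upper limit of the precision, over arbitrary single-list private algorithms with $\delta=o(1/n)$.

Clearly $P_{\rm all}\le P_{\rm one}$. Running times assume exact real arithmetic, eigendecomposition and sampling.

### 4.2 GroupLP: a visibly private LP algorithm

GroupLP has three components: a template for one group, a stable embedding of the nodes, and a random seating.

**Group templates.** A template prescribes the joint law of the positions in a group.

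**Definition 4 (Flat laws).** A law $\nu$ of $\xi\in(S^D)^m$ is *$\epsilon$-flat* if each coordinate, given the others, almost surely has a $\mu$-density $p$ with $\operatorname{ess\,sup}p\le\lambda\operatorname{ess\,inf}p$. A *template* is an exchangeable flat law with all marginals equal to $\mu$. Its *value* is $\mathbb E_\nu\phi(\xi_1,\xi_2)$.

Let $y\sim\mu$ be independent of $\xi$, and let $\mathrm{sw}_i$ exchange $\xi_i$ with $y$. Conditioning on the other coordinates shows that flatness is equivalent to
$$\mathbb E\,\psi(\xi,y)\le\lambda\,\mathbb E\,\psi(\mathrm{sw}_i(\xi,y))\quad\text{for all $i$ and all continuous }\psi\ge0. \tag{1}$$
Hence flatness is preserved by mixtures, marginals and weak limits. By the chain rule, a flat law has density at most $\lambda^m$.

**Stable embedding.** Let $B=A-(p_{\rm out}+(p_{\rm in}-p_{\rm out})\rho)\mathbf 1\mathbf 1^\top$, with eigenvalues $\omega_1\ge\omega_2\ge\cdots$. Let the columns of $U$ be orthonormal eigenvectors for the top $D+1$ eigenvalues, and put $Y=\sqrt{n/(D+1)}\,U$.

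By Lemma 13, the kernel $(p_{\rm in}-p_{\rm out})(\phi-\rho)$ has an eigenvalue $\alpha>0$ on linear functions, and its other eigenvalues are at most some $\alpha'\in[0,\alpha)$. Set
$$\bar\alpha=\tfrac{\alpha+\alpha'}2,\qquad g=\tfrac{\alpha-\alpha'}2,\qquad \mathrm{gap}(G)=\min\{\omega_{D+1}-\bar\alpha n,\ \bar\alpha n-\omega_{D+2}\}.$$

**Random seating.** Fix a small $\gamma>0$. Partition $S^D$ into $q$ cells of measure $1/q$, with null boundaries and diameter at most $\gamma$. We draw secret tables from the template and give each user a seat in her own cell.

> **Algorithm 1: GroupLP.** Input: $G$ and a template $\nu$. To *abort* is to output a fixed partition.
> 1. Abort if $\mathrm{gap}(G)+\mathrm{Lap}(n^{3/4})<gn/2$.
> 2. Multiply $Y$ on the right by a uniformly random orthogonal matrix, and add independent Gaussian noise of standard deviation $n^{-1/4}$ to each entry. Label $v$ with the cell $\ell_v$ that contains its normalized row.
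> 3. Let $n_j$ count the labels equal to $j$. Abort if $\max_jn_j+\mathrm{Lap}(n^{3/4})>(1+\gamma)n/q$.
> 4. Draw $\lceil(1+4\gamma)n/m\rceil$ independent samples from $\nu$. Each is a *table* of $m$ *seats*. Abort if some cell has fewer seats than users. Otherwise give the users uniformly random distinct seats in their own cells.
> 5. Make each full table a group, and group the remaining users in order of identifiers. Recommend to each user the other members of her group.

**Proposition 5.** For every $\epsilon$-flat template, $P_{\rm all}(K,\epsilon)$ is at least its value.

Appendix C proves this by running Algorithm 1 on a slightly flattened template.

## 5 Privacy-accuracy trade-off of visible LP

We first solve the two-community case exactly, then treat general dimension, and finally isolate the role of the recipient.

### 5.1 Exact trade-off for two communities

Let $k$ be the least even integer greater than $K$, and define
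$$c_K(\epsilon)=\theta^2+\frac{\theta}{k-1}\cdot\frac{\operatorname{sech}^k h}{\int_{-\infty}^h\operatorname{sech}^k s\,ds}. \tag{2}$$

**Theorem 6.** For $D=0$ and all $K\ge1$ and $\epsilon>0$,
$$P_{\rm all}(K,\epsilon)=P_{\rm one}(K,\epsilon)=\frac{1+c_K(\epsilon)}2 .$$
This value is also approached arbitrarily closely by $(\epsilon,0)$-visibly private algorithms, not necessarily efficient.

The proof is in Appendices A, B and D. The optimal template is
$$\nu^*_m(\sigma)\ \propto\ \exp\big(h\,|\sigma_1+\dots+\sigma_m|\big),\qquad\sigma\in\{\pm1\}^m. \tag{3}$$
It is optimal for one recipient and her list. It is also symmetric in all $m$ people, so it is optimal for every member of the group at once.

Formula (2) gives $c_1=\theta$, $c_2=c_3=\theta/(2-\theta)$, and $c_K\to\theta^2$. The limit is the correlation obtained by applying randomized response to the true labels and linking users with equal reports. At $\epsilon=0.1$, the values for $K=1,3,30,\infty$ are about $0.0500$, $0.0256$, $0.0082$ and $0.0025$.

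### 5.2 Trade-off in higher dimensions

**Theorem 7.** Let $D\ge1$, and let $P$ be either $P_{\rm all}(K,\epsilon)$ or $P_{\rm one}(K,\epsilon)$. Then
$$\frac P\rho\le\min\Big\{\frac{\lambda}{1+(\lambda-1)\rho},\ \ \cosh^2h+\frac{\sinh h}{\sqrt{K\rho}}\Big\}. \tag{4}$$
Moreover:

1. For $K=1$, $P=\lambda\rho/(1+(\lambda-1)\rho)$.
2. Fix $\epsilon$ and let $r\to0$. Then $P/\rho\to e^\epsilon$ if $K\rho\to0$, and $P/\rho\to\cosh^2(\epsilon/2)$ if $K\rho\to\infty$.
3. For $\epsilon\le1$, with constants depending only on $D$,
$$\frac P\rho-1=\Theta\Big(\frac{\epsilon}{\sqrt{1+K\rho}}+\epsilon^2\Big).$$

The proof is in Appendices A and B. The governing quantity $K\rho$ is the expected number of compatible nodes in a random list. While it is small, longer lists cost almost nothing.

### 5.3 The role of the recipient

**Proposition 8.** For every $D\ge0$ and every $K$, the supremum of the limiting precision of jointly private algorithms with $\delta=o(1/n)$ is $\lambda\rho/(1+(\lambda-1)\rho)$. The upper bound holds even if each $\pi_u$ alone need only protect the nodes $w\ne u$.

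Appendix C gives the proof. In this model, pooling lists is therefore free, and the dependence on $K$ comes from protecting the recipient.

## 6 Conclusion

We studied link recommendations that remain private after they become public. For two communities, mutual recommendation within groups attains the exact optimum. In higher dimensions it attains the optimal order for $\epsilon\le1$, and the exact constants in both limits of Theorem 7. Our upper bounds concern fully protected graphs, and public pairs may allow better precision. We leave open the exact value for intermediate $K\rho$, pure privacy for $D\ge1$, and sparse graphs.

## 7 Broader Impact

A platform that promises private recommendations should account for what happens when users follow them. Visible privacy bounds the platform's contribution to that disclosure. A user's own decision to accept or decline may reveal more, and is outside the guarantee.

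---

# Appendix

## Roadmap

- Appendix A proves the upper bounds in Theorems 6 and 7.
- Appendix B constructs the templates for the lower bounds.
- Appendix C proves Propositions 5 and 8.
- Appendix D proves the pure privacy claim in Theorem 6.
- Appendix E contains auxiliary lemmas, whose proofs do not depend on the other appendices.

## A Upper bounds on precision

**Lemma 9.** There is an $\epsilon$-flat law of $(\xi_0,\dots,\xi_K)$ with $P_{\rm one}\le\frac1K\sum_{i=1}^K\mathbb E\,\phi(\xi_0,\xi_i)$.

*Proof.* Fix a sequence of single-list private algorithms. Put $\pi_u(0)=u$, and let $\nu_n$ be the law of $x_{\pi_u}=(x_{\pi_u(0)},\dots,x_{\pi_u(K)})$ for uniformly random $u$.

Fix $u,w,i$ and a continuous $\psi$ with values in $[0,1]$. Obtain $(x',G')$ from $(x,G)$ by moving $w$ to an independent $y\sim\mu$ and redrawing the pairs at $w$. Condition on $x,y,G,G'$, and apply privacy to the function $\mathbf 1[\pi_u(i)=w]\,\psi(x_{\pi_u},y)$ of the list. Since $(x',x_w,G')$ has the same law as $(x,y,G)$, we obtain
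$$\mathbb E\,\mathbf 1[\pi_u(i)=w]\,\psi(x_{\pi_u},y)\le\lambda\,\mathbb E\,\mathbf 1[\pi_u(i)=w]\,\psi(\mathrm{sw}_i(x_{\pi_u},y))+\delta .$$
Summing over $w$ and averaging over $u$ gives (1) for $\nu_n$, with additive error $n\delta=o(1)$. Every weak limit point of $\nu_n$ is therefore flat.

A flat law gives no mass to the discontinuities of $\phi$, so the precision converges along the corresponding subsequence. For the same reason, the objective attains its maximum on the compact set of flat laws. ∎

### A.1 Upper bound in Theorem 6

Let $\nu$ be flat on $\{\pm1\}^m$, and put $T=\xi_0(\xi_1+\dots+\xi_K)$. By Lemmas 9 and 12, it suffices to show that $\mathbb E_\nu T\le\mathbb E_{\nu_m^*}T=Kc_K$. We may assume $\mathbb E_\nu T\ge0$.

Average $\nu$ over the global sign change and over permutations of $\xi_1,\dots,\xi_K$. The probability of a point is then a function $f(T)$. Flatness gives
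$$f(t+2)\le\lambda f(t),\qquad f(t)\le\lambda f(-t).$$
For each $t>0$, lower $f(-t)$ to $f(t)/\lambda$, and renormalize. Call the result $\tilde\nu$. We removed mass only from negative values of $T$, so
$$\mathbb E_\nu T\le\mathbb E_{\tilde\nu}T=\theta\,\mathbb E_{\tilde\nu}|T| .$$

The law $\nu_m^*$ has weights $e^{h|T+1|}$, whose values at $t$ and $-t$ also have ratio $\lambda$ for every $t\ge1$. Hence $\mathbb E_{\nu_m^*}T=\theta\,\mathbb E_{\nu_m^*}|T|$. The likelihood ratio of $|T|$ under $\tilde\nu$ and $\nu_m^*$ is proportional to $f(t)e^{-ht}$, which is nonincreasing. Thus $\mathbb E_{\tilde\nu}|T|\le\mathbb E_{\nu_m^*}|T|$. ∎

### A.2 Proof of (4)

This argument holds for all $D\ge0$. Let $p$ be a density with $a\le p\le\lambda a$. It gives mass at most $\lambda\rho/(1+(\lambda-1)\rho)$ to any set of measure $\rho$. With Lemma 9, this proves the first bound. Integrating $(p-a)(\lambda a-p)\ge0$ also gives
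$$\|p-1\|_2^2\le(1-a)(\lambda a-1)\le\frac{(\lambda-1)^2}{4\lambda}=\sinh^2h. \tag{5}$$

Under a flat law, let $p_0$ be the density of $\xi_0$ given all other coordinates. For $i\ge1$, let $p_i$ be the density of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. All of them satisfy (5). The integral operator $\Phi$ with kernel $\phi$ has $\Phi1=\rho$ and norm $\rho$. Define
$$N(x)=\sum_{i=1}^K\phi(x,\xi_i),\qquad R=N-\sum_{i=1}^K\Phi p_i .$$
For fixed $x$, $R(x)$ is a sum of martingale differences, so $\mathbb ER(x)^2\le\sum_i\mathbb E\phi(x,\xi_i)$. Integrating gives $\mathbb E\|R\|_2^2\le K\rho$. Since $\int N\,d\mu=K\rho$,
$$\begin{aligned}\mathbb EN(\xi_0)&=K\rho+\sum_{i=1}^K\mathbb E\langle p_0-1,\Phi(p_i-1)\rangle+\mathbb E\langle p_0-1,R\rangle\\&\le K\rho\cosh^2h+\sqrt{K\rho}\,\sinh h .\end{aligned}$$
Dividing by $K\rho$ proves the second bound. ∎

## B Lower bounds on precision

By Proposition 5, it suffices to construct templates. For $D=0$, the law (3) is an $\epsilon$-flat template, and its value is $(1+c_K)/2$ by Lemma 12. This proves the equalities in Theorem 6. Theorem 7 needs three templates.

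**Matching template.** Let the density be proportional to $\lambda^{\mathrm{mat}(\xi)}$, where $\mathrm{mat}$ is the largest number of disjoint compatible pairs among the points. Adding a point increases $\mathrm{mat}$ by zero or one, so the law is flat. Rotation invariance gives uniform marginals.

With probability at least $1-(K-1)\lambda\rho$, the point $\xi_2$ is compatible with none of $\xi_3,\dots,\xi_m$. On this event, the conditional weight of $\xi_1$ is $\lambda$ within distance $r$ of $\xi_2$. It is $1$ outside the $K$ caps around the other points. The value is therefore at least
$$\big(1-(K-1)\lambda\rho\big)\frac{\lambda\rho}{1+(\lambda-1)K\rho}.$$
With (4), this proves part 1 and the first limit in part 2.

**Common-cap template.** Choose a uniformly random cap of measure $1/(1+\lambda)$. Draw the points independently from the density $p$ that equals $(1+\lambda)/2$ on the cap and $(1+\lambda)/(2\lambda)$ elsewhere. This mixture is a template of value $\langle p,\Phi p\rangle$, independent of $K$.

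As $r\to0$, the local averages $\Phi p/\rho$ converge to $p$ in $L^2$. The value divided by $\rho$ thus tends to $\|p\|_2^2=\cosh^2h$. With (4), this proves the second limit.

**Paired-cap template.** Take a maximal $2r$-separated set containing two antipodal points. Group all but at most one of its points into $J\ge1$ couples. Around each of these points put an open cap of radius $r/2$, and let $v$ be its measure. Points in one cap are compatible, and points in different caps are not. Maximality and volume doubling give
$$Jv\ge4^{-D}/3,\qquad 2^{-D}\rho\le v\le\rho .$$

Draw $m$ independent uniform points. For each couple, redraw the points lying in its two caps as follows. If there are $l$ of them, choose their caps according to $\nu_l^*$, with $h'=\epsilon/4$ in place of $h$. Then place them uniformly in the chosen caps. The resulting law is exchangeable and has marginals $\mu$.

Its density is a product over couples of factors $e^{h'|\sum\sigma_i|}/Z_l$, where $Z_l$ is the mean of the numerator over uniform signs. By convexity and the triangle inequality, $1\le Z_{l+1}/Z_l\le e^{h'}$. Inserting a point anywhere therefore multiplies the density by a number in $[e^{-2h'},e^{h'}]$. So the law is $\epsilon$-flat.

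The law of $(\xi_1,\xi_2)$ differs from $\mu\otimes\mu$ only when both points lie in the same couple, which has probability $4Jv^2$. Hence the value equals
$$\rho+2Jv^2\,\mathbb E\,c_{N+1}(\epsilon/2),\qquad N\sim\mathrm{Bin}(K-1,2v).$$
By Lemma 12 and Jensen's inequality, the expectation is $\Omega(\epsilon/\sqrt{1+K\rho}+\epsilon^2)$. This is the lower bound in part 3. The upper bound follows from the first term of (4) when $K\rho\le1$, and from the second otherwise. ∎

## C Guarantees of Algorithm 1

### C.1 Proof of Proposition 5

Replace $\nu$ by $(1-\eta)\nu+\eta\mu^{\otimes m}$. This changes the value by at most $\eta$. Since $\nu$ has bounded density, the new template is $\epsilon_0$-flat for some $\epsilon_0<\epsilon$. Below, $\delta'$ denotes quantities of size $\exp(-\Omega(n^{1/4}))$.

**Privacy of the seating.** Let label vectors $\ell,\ell'$ differ only at $w$, with $\ell_w=i$ and $\ell'_w=j$. The test in step 3 is $o(1)$-private. If some count of $\ell$ exceeds $(1+2\gamma)n/q$, it passes with probability at most $\delta'$. Suppose that no count does.

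Let $\tau$ record the cells of all $N$ seats, and let $N_l$ count the seats in cell $l$. By Hoeffding's inequality, $|N_l-N/q|\le n^{3/4}$ for all $l$, except with probability $\delta'$. For such $\tau$, step 4 does not abort. Each seating $a$ consistent with $\tau$ and $\ell$ then has
$$\Pr(\tau,a\mid\ell)=\Pr(\tau)\prod_l\frac{(N_l-n_l)!}{N_l!}.$$
Obtain $\tau'$ by changing the cell of $w$'s seat from $i$ to $j$. The map $(\tau,a)\mapsto(\tau',a)$ is injective and preserves the number of vacant seats in each cell. By flatness,
$$\frac{\Pr(\tau,a\mid\ell)}{\Pr(\tau',a\mid\ell')}=\frac{\Pr(\tau)}{\Pr(\tau')}\cdot\frac{N_j+1}{N_i}\le e^{\epsilon_0+o(1)} .$$
Step 5 depends only on $a$. Thus steps 3–5 are $(\epsilon_0+o(1),\delta')$-private in the labels.

**Privacy in the graph.** Let $G,G'$ differ only at $w$. Their gaps differ by at most $\sqrt n$, so step 1 is $o(1)$-private. If $\mathrm{gap}(G)<gn/4$, it passes on $G$ with probability at most $\delta'$.

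Otherwise, Lemma 14 lets us couple the random rotations so that the rows other than $w$ differ by $O(n^{-1/2})$ in Frobenius norm. The Gaussian privacy loss then has standard deviation $O(n^{-1/4})$ and mean $O(n^{-1/2})$. Hence $\ell_{-w}$ is $(n^{-1/8},\delta')$-indistinguishable under $G$ and $G'$.

Fix an output event. Let $\Gamma(\ell)$ be its probability under steps 3–5, and let $\Gamma_-(\ell_{-w})$ be the minimum of $\Gamma$ over $\ell_w$. Then
$$\mathbb E_G\Gamma\le e^{\epsilon_0+o(1)}\mathbb E_G\Gamma_-+\delta'\le e^{\epsilon_0+o(1)}\mathbb E_{G'}\Gamma_-+\delta'\le e^{\epsilon_0+o(1)}\mathbb E_{G'}\Gamma+\delta' .$$
For large $n$, Algorithm 1 is therefore $(\epsilon,\exp(-n^{1/5}))$-visibly private.

**Accuracy.** By Lemma 13, with probability $1-o(1)$ there is a common orthogonal map that brings all but $o(n)$ true positions within $o(1)$ of their estimates in step 2. Call these users *well placed*. The empirical law of the estimates tends to $\mu$, so $n_j/n\to1/q$ and the algorithm aborts with probability $o(1)$.

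At most $4\gamma n+m$ seats are vacant, so $O(m\gamma n)$ users are regrouped. After the common map, each well-placed user lies within $2\gamma$ of her seat. By the law of large numbers for the tables, the precision is at least
$$\nu\big(d(\xi_1,\xi_2)<r-4\gamma\big)-O(m\gamma)-o(1).$$
Letting $\gamma$ and $\eta$ tend to zero completes the proof. ∎

### C.2 Proof of Proposition 8

For $i\ge1$, the proof of Lemma 9 uses privacy only at nodes $w\ne u$. So in every limit law, $\xi_i$ has a conditional density with ratio at most $\lambda$. This gives the upper bound.

For the lower bound, take the two-point matching template, flatten it as above, and let $\nu(i,j)$ be its law on cells. Run steps 1 and 2. For each $v$, draw a report that equals $j$ with probability $q\,\nu(\ell_v,j)$. Recommend to $u$ a random set of $K$ other users whose reports equal $\ell_u$, padding by identifiers if necessary.

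The lists of the users other than $w$ depend on $\ell_w$ only through $w$'s report, which is $\epsilon_0$-private. The argument with $\Gamma_-$ then gives joint privacy.

The labels of a random recommended pair have limiting law $\nu(i,j)$. With probability $1-o(1)$ every report class has $\Theta(n)$ members, so both users are well placed with probability $1-o(1)$. The precision is thus at least $\nu(d(\xi_1,\xi_2)<r-4\gamma)-o(1)$. Let $\gamma,\eta\to0$. ∎

## D Pure privacy for two communities

Normalizing a family of weights can double its privacy loss. We avoid this twice by the same device. We construct weights whose total is either stable between neighboring inputs or very small, and we add a small floor to mask the second case.

### D.1 Known labels

**Lemma 10.** Fix $\epsilon,\eta>0$. For large $n$, there is a mechanism $L$ from $x\in\{\pm1\}^n$ to partitions with the following properties.

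1. It has full support, is $(\epsilon+5\eta)$-private in the labels, and satisfies $L(\cdot\mid x)=L(\cdot\mid-x)$.
2. Uniformly over $|\sum_vx_v|\le2n^{3/5}$, the expected average of $x_ux_v$ over recommended pairs tends to $c_K(\epsilon)$.

*Proof.* An ordering $a$ of the nodes splits them into $b=n/m$ consecutive groups, with label sums $M_1,\dots,M_b$. Put $Q=\sum_j|M_j|$ and $s=\sum_jM_j$. With $\Lambda$ as in Lemma 12, let $Q^*=b\Lambda'(h)$ and $\kappa=\eta^2/(4h)$. Define
$$W(a,x)=\exp\Big(h\min\{Q,\ Q^*+\kappa n-|s|\}-b\Lambda(h)-\eta|s|\Big).$$
Changing one label changes $\log W$ by at most $\epsilon+2\eta$.

Let $P_0$ be the uniform law on $\{\pm1\}^n$, and let $P^*=(\nu_m^*)^{\otimes b}$, so that $dP^*/dP_0=e^{hQ-b\Lambda(h)}$. Write $P_0(s)$ and $P^*(s)$ for the probabilities of total sum $s$. The average of $W$ over orderings is $\bar W(s)=\mathbb E_0[W\mid s]$.

**Unbalanced inputs have small weight.** We claim that for all $s$,
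$$\bar W(s)\le(n+1)e^{-\eta|s|/2}. \tag{6}$$
Assume $s\ge0$, and let $\tanh\beta=s/n$. The standard bound on binomial probabilities gives $1/P_0(s)\le(n+1)e^{s^2/n}$. For $s<n$ it gives, more precisely,
$$1/P_0(s)\le(n+1)e^{\beta s-n\log\cosh\beta}.$$
Bounding the minimum by $Q$ shows that $\bar W(s)\le e^{-\eta s}/P_0(s)$. This proves (6) for $s\le\eta n/2$.

For $s>\eta n/2$ we have $h\kappa n\le\eta s/2$, so it suffices to prove
$$\mathbb E_0\big[e^{h\min\{Q,\,Q^*-s\}-b\Lambda(h)}\,\big|\,s\big]\le n+1. \tag{7}$$
If $\beta\le h$, use $h\min\{Q,Q^*-s\}\le(h-\beta)Q+\beta(Q^*-s)$ and $\mathbb E_0[e^{(h-\beta)Q}\mid s]\le e^{b\Lambda(h-\beta)}/P_0(s)$. The left side of (7) is then at most
$$(n+1)\exp\big(b[\Lambda(h-\beta)-\Lambda(h)+\beta\Lambda'(h)-m\log\cosh\beta]\big),$$
and Lemma 12(3) applies.

If $\beta>h$, bound the minimum by $Q^*-s$ and use Lemma 12(3) at $h$. The left side of (7) is at most $\exp(n\log\cosh h-nh\tanh h)\le1$. This proves (6).

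**Balanced inputs have stable weight.** We use the following local limit theorem [15]. For i.i.d. bounded centered variables of lattice span $2$, variance $\varsigma^2$ and Cramér rate function $I$, a sum of $b$ terms equals $s$ with probability
$$(2+o(1))(2\pi b\varsigma^2)^{-1/2}e^{-bI(s/b)},$$
uniformly over lattice points $|s|=O(b^{3/4})$. Here $I$ is smooth near zero and $I(0)=I'(0)=0$.

Consequently, for $|s|\le n^{3/4}$, both $P^*(s\pm2)/P^*(s)$ and $P_0(s\pm2)/P_0(s)$ tend to one, and $P^*(s)\ge e^{-O(\sqrt n)}$.

By Hoeffding's inequality, $P^*(Q>Q^*+\kappa n/2)=e^{-\Omega(n)}$. So under $P^*(\cdot\mid s)$, the minimum in $W$ equals $Q$ with probability $1-o(1)$, and it never exceeds $Q$. Therefore
$$\bar W(s)=(1+o(1))\,e^{-\eta|s|}\,P^*(s)/P_0(s). \tag{8}$$
For the same reason, if $a$ is drawn proportionally to $W$, the ordered labels are within $o(1)$ of $P^*(\cdot\mid s)$ in total variation.

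**The mechanism.** Draw $a$ with probability proportional to $W(a,x)+c$, where $c=\exp(-n^{2/3})$, and output its partition.

Consider neighboring inputs. If both have $|s|\le n^{3/4}$, then (8) bounds the ratio of their normalizers $\bar W+c$ by $e^{2\eta+o(1)}$. Otherwise (6) makes both normalizers $(1+o(1))c$. This proves property 1.

For $|s|\le2n^{3/5}$, (8) gives $c=o(\bar W(s))$, so the floor is negligible. Under $P^*$, the average within-group correlation deviates from $c_K$ by any fixed amount with probability $e^{-\Omega(n)}$. This remains $o(1)$ after conditioning on $s$, which proves property 2. ∎

### D.2 Unknown labels

**Lemma 11.** Let $L$ be an $\epsilon_0$-private label mechanism with finite range and full support, invariant under $x\mapsto-x$. Fix $\eta>0$. For large $n$, there is a pure $(\epsilon_0+3\eta)$-node-private algorithm with the following property. With probability $1-o(1)$ over the model, its output is within $o(1)$ in total variation of $L$ applied to a random vector that differs from $\pm x$ in $O(1)$ places.

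*Proof.* Here $\alpha=(p_{\rm in}-p_{\rm out})/2$, and we take $\alpha'=0$. Call $G$ *typical with witness $x$* if $\|B-\alpha xx^\top\|\le C_0\sqrt n$. For a large constant $C_0$, the model graph is typical with probability $1-o(1)$, with its true labels as a witness.

Let $\mathrm{dist}(G,G')$ be the least number of nodes that must be rewired to turn $G$ into $G'$. Let $t(G)$ be the distance to the typical graphs, and let $x^G$ be a witness of a nearest one.

**Step 1: Graphs near the typical set.** Suppose $t(G)\le\gamma n$ for a small constant $\gamma$. Then
$$\|B-\alpha x^G(x^G)^\top\|\le C_0\sqrt n+\sqrt{2n\,t(G)}.$$
Weyl's inequality gives $\mathrm{gap}(G)\ge gn/4$. The Davis–Kahan theorem gives, for one choice of sign,
$$\|Y\mp x^G\|_2^2=O(1+t(G)). \tag{9}$$

Let $y_v$ be $2Y_v$ clipped to $[-1,1]$. Draw independent signs $\hat x_v$ with means $y_v$, and set $\tilde L(a\mid G)=\mathbb E\,L(a\mid\hat x)$. This does not depend on the sign of $Y$. By (9), $y=\pm x^G$ outside $O(1+t(G))$ nodes. Hence
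$$|\log\tilde L(a\mid G)-\log L(a\mid x^G)|=O(1+t(G)). \tag{10}$$

Now let two such graphs differ only at $w$, and align their signs by Lemma 14. A mean $y_v$ with $v\ne w$ can change only if $|Y_v|<1/2$ in one of the graphs. There are $O(\gamma n)$ such nodes. Lemma 14 and Cauchy–Schwarz give $\sum_{v\ne w}|y_v-y_v'|=O(\sqrt\gamma)$.

The probability $\tilde L$ is affine in each mean, and its values at the two endpoints have ratio at most $e^{\epsilon_0}$. Its logarithm therefore changes by at most $\epsilon_0+O(\sqrt\gamma)$. Fix $\gamma$ so that this is at most $\epsilon_1:=\epsilon_0+\eta$.

**Step 2: Distant pairs.** Let $\mathcal N=\{H:t(H)\le\sqrt n\}$. We claim that
$$\tilde L(a\mid H)\le e^{\epsilon_1\mathrm{dist}(G,H)}\tilde L(a\mid G)\qquad\text{if }H\in\mathcal N,\ t(G)\le n^{0.9}. \tag{11}$$
If $\mathrm{dist}(G,H)\le\gamma n/2$, apply Step 1 along a shortest path.

For larger distances, suppose that two typical graphs agree inside a node set $S$, and that their witnesses $x,x'$ disagree at $j$ nodes of $S$. The restriction of $xx^\top-x'x'^\top$ to $S$ has norm $2\sqrt{j(|S|-j)}$, and typicality bounds this by $O(\sqrt n)$. So the witnesses agree up to sign on all but $O(\sqrt n)$ nodes of $S$.

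It follows that $x^H$ and $\pm x^G$ differ in at most $\mathrm{dist}(G,H)+o(n)$ places. By (10), the log-ratio in (11) is at most $\epsilon_0\,\mathrm{dist}(G,H)+o(n)$. Since $\mathrm{dist}(G,H)>\gamma n/2$, the claim follows.

**Step 3: Extension.** For every graph $G$, define
$$W(a,G)=e^{-\eta t(G)}\max_{H\in\mathcal N}e^{-\epsilon_1\mathrm{dist}(G,H)}\tilde L(a\mid H),\qquad\bar W(G)=\sum_aW(a,G).$$
Rewiring one node changes $\log W$ by at most $\epsilon_1+\eta$. By (11), $W(a,G)=e^{-\eta t(G)}\tilde L(a\mid G)$ on $\mathcal N$, and $\bar W(G)\le e^{-\eta t(G)}$ whenever $t(G)\le n^{0.9}$.

For the remaining graphs we use a short list of candidate labelings. For each set $R$ of $\lceil\sqrt n\rceil$ nodes and each $z\in\{\pm1\}^R$, include the vector
$$\Big(\operatorname{sign}\sum_{w\in R}B_{vw}z_w\Big)_{v\in V},$$
computed from $G$, with ties broken arbitrarily. This list $\mathcal L$ has $e^{O(\sqrt n\log n)}$ members.

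Take $H\in\mathcal N$, and let $H_0$ be the nearest typical graph with witness $x^H$. On $H_0$, the same formula with $z=x^H_R$ makes $O(\sqrt n)$ errors, for every $R$. Indeed, the vector of sums differs from $\alpha|R|x^H$ by squared norm at most $C_0^2n|R|$, and each error contributes at least $\alpha^2|R|^2$.

The graphs $G$ and $H_0$ agree inside a set $S$ with $n-|S|\le\mathrm{dist}(G,H)+\sqrt n$. Choosing $R\subseteq S$ gives a member of $\mathcal L$ within Hamming distance $\mathrm{dist}(G,H)+O(\sqrt n)$ of $x^H$. If $S$ is too small to contain $R$, every member satisfies this bound. By (10) and the privacy of $L$,
$$e^{-\epsilon_1\mathrm{dist}(G,H)}\tilde L(a\mid H)\le e^{O(\sqrt n)}\sum_{x\in\mathcal L}L(a\mid x).$$
The right side does not depend on $H$. Summing over $a$ gives $\bar W(G)\le e^{-\eta t(G)+O(\sqrt n\log n)}$. Altogether, $\bar W(G)\le e^{-\eta\sqrt n}$ for every $G\notin\mathcal N$.

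**Step 4: Normalization.** Let $\mathrm{unif}$ be the uniform law on outputs and $c=e^{-\eta\sqrt n/2}$. Output $a$ with probability
$$\frac{W(a,G)+c\cdot\mathrm{unif}(a)}{\bar W(G)+c}.$$
For two neighboring graphs in $\mathcal N$, the denominators have ratio at most $e^\eta$. For any other neighboring pair, both denominators are $(1+o(1))c$. The privacy loss is thus at most $\epsilon_0+3\eta$.

On a typical graph, the output is within $c$ of $\tilde L$ in total variation. Bound (9) holds there for every witness, so $\hat x$ differs from $\pm x$ in $O(1)$ places. ∎

To finish Theorem 6, apply Lemma 10 with $\epsilon-8\eta$ in place of $\epsilon$, and then apply Lemma 11. The result is $(\epsilon,0)$-visibly private. Since $|\sum_vx_v|\le n^{3/5}$ with probability $1-o(1)$, its precision tends to $(1+c_K(\epsilon-8\eta))/2$. Let $\eta\to0$. ∎

## E Auxiliary lemmas

**Lemma 12.** Let $M$ be a sum of $m=K+1$ uniform signs. Put $Z(s)=\mathbb Ee^{s|M|}$ and $\Lambda=\log Z$.

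1. Under $\nu_m^*$, $\mathbb E\,\sigma_1\sigma_2=c_K(\epsilon)$.
2. For $\epsilon\le1$, $c_K(\epsilon)=\Omega(\epsilon/\sqrt K+\epsilon^2)$.
3. For $0\le\beta\le h$, $\ \Lambda(h-\beta)-\Lambda(h)+\beta\Lambda'(h)\le m\log\cosh\beta$.

*Proof.* We have $Z(s)=2F(s)\cosh^ms$, where $F(s)$ is the probability that $m$ independent signs of mean $\tanh s$ have a positive majority, with ties broken fairly. For even $m$, deleting one sign leaves this probability unchanged. So $F$ is the majority probability for $k-1$ signs.

Its derivative in the success probability $p$ is proportional to $(p(1-p))^{k/2-1}$. Substituting $p=(1+\tanh s)/2$ gives $F'(s)\propto\operatorname{sech}^ks$, with $F(-\infty)=0$.

(1) Since $F''(h)=-k\theta F'(h)$,
$$\mathbb E_{\nu_m^*}M^2=\frac{Z''(h)}{Z(h)}=m+m(m-1)\theta^2+(2m-k)\,\theta\,\frac{F'(h)}{F(h)} .$$
The left side equals $m+m(m-1)\mathbb E\sigma_1\sigma_2$. For either parity of $m$, we have $(2m-k)/(m(m-1))=1/(k-1)$. This gives formula (2).

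(2) Always $c_K\ge\theta^2$, which suffices if $kh^2\ge1$. Otherwise $\operatorname{sech}^kh\ge e^{-1/2}$, while $\int_{\mathbb R}\operatorname{sech}^k=O(k^{-1/2})$. The second term of $c_K$ is then $\Omega(\theta/\sqrt k)$.

(3) The distribution function of a log-concave density is log-concave, so $\Lambda''(s)\le m\operatorname{sech}^2s$. By Taylor's formula, the left side equals
$$\int_0^\beta y\,\Lambda''(h-\beta+y)\,dy\le m\int_0^\beta y\operatorname{sech}^2y\,dy\le m\int_0^\beta\tanh y\,dy=m\log\cosh\beta.\qquad∎$$

**Lemma 13.** The constants $\alpha>\alpha'\ge0$ of Section 4.2 exist. Let $X$ be the matrix with rows $x_u$. With probability $1-o(1)$, $\mathrm{gap}(G)\ge3gn/4$ and $\min_O\|Y-XO\|_F^2=o(n)$, where $O$ ranges over orthogonal matrices.

*Proof.* For $D=0$ the kernel is $\alpha xy$. For $D\ge1$ it annihilates constants. By the Funk–Hecke formula, its eigenvalue on harmonics of degree $l\ge1$ is a fixed positive multiple of
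$$\int_0^rC_l(\cos s)\sin^{D-1}s\,ds=\frac{\sin^Dr}{D}\cdot\frac{C_l'(\cos r)}{C_l'(1)} .$$
Here $C_l$ is the zonal polynomial with $C_l(1)=1$, and the identity follows by integrating its differential equation.

The last ratio equals one for $l=1$. For $l\ge2$ it is a normalized Gegenbauer polynomial of positive degree and index $(D+1)/2$, so its absolute value is below one inside $(-1,1)$. The eigenvalues tend to zero, which proves the first claim.

Given the positions, $B$ differs from the kernel matrix by a bounded diagonal and a symmetric matrix with independent bounded centered entries. The difference has norm $O(\sqrt n)$ with probability $1-o(1)$. For a square-integrable symmetric kernel, the spectrum of the zero-diagonal kernel matrix divided by $n$ converges almost surely to the operator's spectrum, in $\ell^2$ up to rearrangement [10, Theorem 3.1]. This proves the gap bound.

Given $x_u$, row $u$ of $BX/n-\alpha X$ is an average of independent bounded centered vectors, up to $O(1/n)$. So $\mathbb E\|BX/n-\alpha X\|_F^2=O(1)$. On the orthogonal complement of the columns of $U$, we have $\alpha I-B/n\succeq gI$. Hence $\|(I-UU^\top)X\|_F$ is bounded in probability.

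Finally, $X^\top X/n\to I/(D+1)$. Thus $\sqrt{(D+1)/n}\,U^\top X$ is within $o(1)$ of an orthogonal matrix, which proves the last claim. ∎

**Lemma 14.** Let $G,G'$ be any graphs that differ only at $w$, with $\mathrm{gap}(G)\ge gn/4$. For large $n$, some orthogonal $O$ satisfies
$$\|Y_{-w}-Y'_{-w}O\|_F=O(n^{-1/2}),$$
where the subscript deletes row $w$.

*Proof.* Write $B'-B=e_wz^\top+ze_w^\top$, with $z_w=0$ and $\|z\|\le\sqrt n$. This matrix has norm at most $\sqrt n$, so $\mathrm{gap}(G')\ge gn/8$. Also $\|B\|,\|B'\|\le n$.

On the complex circle with diameter $[\bar\alpha n,2n]$, the resolvents $R=(\zeta-B)^{-1}$ and $R'=(\zeta-B')^{-1}$ therefore have norm $O(1/n)$. Let $\Pi=I-e_we_w^\top$. From $\zeta Re_w=e_w+RBe_w$ and $\|Be_w\|\le\sqrt n$, we get $\|\Pi Re_w\|=O(n^{-3/2})$. The same holds for $R'$. Hence
$$\Pi(R'-R)\Pi=(\Pi R'e_w)(\Pi Rz)^\top+(\Pi R'z)(\Pi Re_w)^\top$$
has Frobenius norm $O(n^{-2})$. Integrating around the circle gives
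$$\|\Pi(UU^\top-U'U'^\top)\Pi\|_F=O(1/n).$$

The eigenvalue equation shows that row $w$ of $U$ has norm $O(n^{-1/2})$. So the least singular value of $\Pi U$ tends to one. By [17, Lemma 5.4], matrices $T,T'$ of the same size, with $T$ of full column rank, satisfy
$$\min_O\|T-T'O\|_F^2\le\frac{\|TT^\top-T'T'^\top\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(T)^2}.$$
Apply this to $\Pi U$ and $\Pi U'$, and rescale by $\sqrt{n/(D+1)}$. ∎
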